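\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{An Add-One-Point Proof of the Margin Bound\\ for Persistence-Landmark Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main guarantee for the PLACE classifier of Majhi, Mitra, Virk and
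Bagchi is a margin bound with rate $8(k-1)R/(\Delta\sqrt{m_{\min}})$.
Its proof rests on the Rademacher margin bound, and hence on
symmetrization and the Ledoux--Talagrand contraction inequality.
We replace both by one observation: when a point is added to the sample,
the hypothesis that overfits most can only increase its margin at that
point. For a sample of Poisson size, averaging this inequality removes the
loss function from the problem and leaves the variance of a sum of vectors.
The proof has no ghost sample, random signs, induction or union bound, and
it quotes only McDiarmid's inequality. It also gives a stronger statement.
\emph{(i)}~The constant $8$ becomes $2\sqrt2$.
\emph{(ii)}~The sample-size hypothesis is dropped.
\emph{(iii)}~The confidence term does not depend on the number of classes.
For two classes and margin $\rho$, the leading term is $R/(\rho\sqrt m)$.
This is half the textbook value, and its constant is optimal for uniform
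bounds over bounded features.
\end{abstract}

\noindent\textbf{Keywords:}\quad persistent homology; landmark embedding;
margin bound; one-vs-one classification; contraction inequality;
Poissonization.

\section{Introduction}

A persistence diagram summarizes the topology of a graph or point cloud as
a finite multiset in the plane. To classify such summaries,
\citet{Majhi2026} map them into a Euclidean ball of radius $R$, using a
summed form of the landmark embedding of \citet{Mitra2024}. They then
analyze the classifier $h$ that trains a linear support vector machine
(SVM) for each pair of the $k$ classes and takes a majority vote.

Let $\Delta>0$ be the least distance between two embedded class means, let
$m_{\min}$ be the smallest class count among $m$ i.i.d.\ samples, and put
$\rho=\Delta/4$. The main theorem of that paper
\citep[Theorem~3.1]{Majhi2026} assumes
$m_{\min}\ge128R^2\log(4k/\delta)/\Delta^2$ and concludes that, with
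probability at least $1-\delta$,
\begin{equation}\label{eq:source}
  \cR(h)\;\le\;\widehat\cR_\rho(h)
  +\frac{8(k-1)R}{\Delta\sqrt{m_{\min}}}
  +O\!\left(\sqrt{\frac{\log(k/\delta)}{m_{\min}}}\right).
\end{equation}
Here $\cR$ is the error probability and $\widehat\cR_\rho$ is the empirical
margin loss, both defined in Section~\ref{sec:setting}.

The difficulty in \eqref{eq:source} is to control a nonlinear loss over a
whole ball of weight vectors, with no dependence on the dimension and no
factor $\log m$. The original proof obtains this by citing
\citet[Corollary~5.11]{Mohri2018}. Behind that citation lie two arguments.
Symmetrization introduces a second sample and $m$ random signs. The
contraction inequality then removes the loss from the $m$ summands, one at
a time.

This paper avoids both by using the fact that the margin loss is
\emph{monotone}. Consider the weight vector whose population loss most
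exceeds its empirical loss, and add one point to the sample. The maximizer
can move only to a vector with smaller loss at the new point, and therefore
with larger margin there. So the drop in loss is at most $1/\rho$ times the
\emph{signed} gain in margin. Since no absolute value appears, this bound
is linear in the weights and can be averaged directly.

\subsection{Our Contribution and Organization}

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:main}
contains three results.
\emph{(i)}~A comparison inequality for monotone losses, which makes the
preceding paragraph precise (Proposition~\ref{prop:compare}).
\emph{(ii)}~A margin bound for all one-vs-one linear classifiers
(Theorem~\ref{thm:main}). It implies \eqref{eq:source} with smaller,
explicit constants and at every sample size (Corollary~\ref{cor:place}).
\emph{(iii)}~An example showing that the leading constant is optimal for
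two classes (Proposition~\ref{prop:lower}).
Only (i) and (ii) are needed for \eqref{eq:source}. The one quoted result
is stated in Appendix~\ref{app:aux}.

\subsection{Related Work}

\paragraph{Margin bounds through Rademacher averages.}
Margin bounds without logarithmic factors are due to
\citet{Koltchinskii2002} and \citet{Bartlett2002}; see also
\citet{Kakade2008}. The simplest earlier proof we know combines
symmetrization with the inductive proof by \citet{Meir2003} of the
contraction inequality \citep[Theorem~4.12]{Ledoux1991}.
\citet{Maurer2016} extends that induction to vector-valued scores.
The Rademacher route is the one taken in the textbooks of
\citet{Mohri2018} and \citet{Bandeira2026}. We keep its ramp loss, its
second-moment computation and its use of McDiarmid's inequality.
Table~\ref{tab:compare} lists what changes. The proof of \citet{Majhi2026}
also shows that the empirical class means concentrate. That step is the
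source of their sample-size hypothesis, and neither route needs it.

\begin{table}[ht]
\centering\small
\caption{The two proofs of \eqref{eq:source}, with the cited margin bound
unfolded.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Rademacher route} & \textbf{This paper}\\
\midrule
Auxiliary randomness & ghost sample and $m$ signs & Poisson sample size\\
Removing the loss & symmetrization, then $m$-step induction & one added point\\
Linear class & second moment & second moment\\
High probability & McDiarmid per pair, union bound & McDiarmid once\\
\midrule
Leading term, $k=2$ & $2R/(\rho\sqrt m)$ & $R/(\rho\sqrt m)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Other proofs of margin bounds.}
The PAC-Bayes arguments of \citet{Langford2002} and \citet{McAllester2003}
avoid contraction, but lose a logarithmic factor for deterministic
classifiers. \citet{Larsen2025} find the optimal order of the margin bound
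at every level of empirical loss, with contraction as one ingredient.
\citet{Hanneke2026} prove a sharp bound for the hard-margin SVM, and
\citet{Raginsky2026} give a short treatment of its classical leave-one-out
bound. These last two results require separable data, which
\eqref{eq:source} does not.

\paragraph{Stability, Poissonization and monotone maximizers.}
Our argument combines three known ideas. Writing an expected generalization
gap as the effect of one sample point is the basis of algorithmic stability
\citep{Bousquet2002,Shalev2010}. We apply it to the maximizer of the gap
instead of the learning algorithm. Poisson sample sizes go back to
\citet{Kac1949}, and identity \eqref{eq:mecke} below is the finite case of
the formula of \citet{Mecke1967}; see \citet[Theorem~4.1]{Last2017}. That a
maximizer responds monotonically to a monotone perturbation is the basic
principle of comparative statics \citep{Topkis1978}. We are not aware of an
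earlier statement of Proposition~\ref{prop:compare}, or of a margin bound
proved by this combination.

\section{Embedding and Classifier}\label{sec:setting}

Let $\cP$ be the law of a labeled diagram $Z=(A,Y)$, where
$Y\in\{1,\dots,k\}$ and $k\ge2$. The PLACE embedding $\Phi(A)\in\RR^\ell$
has one coordinate per landmark, obtained by summing a hat function over
the points of $A$. We use only that $\Phi$ is fixed and measurable and that
$\|\Phi(A)\|\le R$ on the support of $\cP$, which we take as the sample
space. The class-mean separation is
\[
  \Delta:=\min_{c\ne c'}
  \bigl\|\E[\Phi(A)\mid Y=c]-\E[\Phi(A)\mid Y=c']\bigr\|.
\]
The training sample $Z_1,\dots,Z_m$ is i.i.d.\ from $\cP$. It has $m_c$
points of class $c$, and $m_{\min}:=\min_cm_c\le m/k$.

For a pair of classes $e=(c,c')$ with $c<c'$, and a point $z=(A,y)$, put
\[
  s_e(z):=\one\{y=c\}-\one\{y=c'\},\qquad x_e(z):=s_e(z)\,\Phi(A).
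\]
We say that $z$ \emph{belongs to} $e$ if $s_e(z)\neq0$. Every point belongs
to exactly $k-1$ pairs.

Let $B$ be the closed unit ball of $\RR^\ell$. A family $W=(w_e)_e$ of
vectors in $B$ defines a \emph{one-vs-one classifier} $h_W$. The pair
$e=(c,c')$ votes for $c$ if $\langle w_e,\Phi(A)\rangle>0$ and for $c'$ if
it is negative, and $h_W(A)$ is a class with the most votes. Zero scores
and tied votes are resolved by any measurable rule. As in
\citet{Majhi2026}, the SVM classifier is $h_W$ with the trained weight
vectors normalized to lie in $B$. The risk is
$\cR(h_W):=\cP(h_W(A)\ne Y)$.

If $z$ belongs to $e$, its \emph{margin} in $e$ is
$\langle w_e,x_e(z)\rangle$. Let $\widehat\cR_\rho(w_e)$ be the fraction of
the $m_e:=m_c+m_{c'}$ training points belonging to $e$ whose margin in $e$
is below $\rho$ (zero if $m_e=0$). The empirical term of \eqref{eq:source}
is
\[
  \widehat\cR_\rho(h_W):=(k-1)\max_e\widehat\cR_\rho(w_e).
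\]
We work instead with the fraction $\widehat L_\rho(W)$ of all $m$ training
points that have at least one margin below $\rho$. Since
$\sum_em_e=(k-1)m$,
\begin{equation}\label{eq:emp}
  \widehat L_\rho(W)\;\le\;\sum_e\frac{m_e}{m}\,\widehat\cR_\rho(w_e)
  \;\le\;\widehat\cR_\rho(h_W).
\end{equation}

\section{Classification Guarantees}\label{sec:main}

We first prove the comparison inequality, then deduce the error bound
(Section~\ref{sec:upper}) and examine its constant
(Section~\ref{sec:lower}).

\paragraph{Notation.}
Extend the sample to an i.i.d.\ sequence $Z_1,Z_2,\dots$, and let $N$ be an
independent Poisson variable with mean $m$. For a bounded measurable
function $u$, scalar or vector valued, define the \emph{gap}
\[
  G_n(u)\;:=\;m\int u\,d\cP-\sum_{i=1}^nu(Z_i),\qquad n\ge0.
\]
The coefficient of the integral is $m$ for every $n$. Thus
$G_{n+1}(u)=G_n(u)-u(Z_{n+1})$ and $\E\,G_N(u)=0$.

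\begin{proposition}[Monotone comparison]\label{prop:compare}
Let $\psi:\RR\to\RR$ be nondecreasing and $1$-Lipschitz. Let $\cU$ be a
nonempty, uniformly bounded class of measurable real functions, separable
in the supremum norm. Then
\[
  \E\sup_{u\in\cU}G_N(\psi\circ u)\;\le\;\E\sup_{u\in\cU}G_N(u).
\]
\end{proposition}

\begin{proof}
Since $|G_N(u)|\le(m+N)\|u\|_\infty$, separability and dominated
convergence reduce the claim to finite $\cU$. Order $\cU$, and let $U_n$ be
the first $u$ that maximizes the score $G_n(\psi\circ u)$. This is a
symmetric function of $Z_1,\dots,Z_n$. Evaluate the maximizer at the next
point, before and after that point is added:
\[
  a:=U_N(Z_{N+1}),\qquad b:=U_{N+1}(Z_{N+1}).
\]

\emph{Step 1 (monotonicity).}
We have $a\ge b$. Indeed, the new point lowers the score of $U_N$ by
$\psi(a)$ and that of $U_{N+1}$ by $\psi(b)$. If $b>a$, then $U_{N+1}$
differs from $U_N$ and loses at least as much. It then cannot overtake
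$U_N$, either in score or by the tie-breaking order, a contradiction.

\emph{Step 2 (averaging).}
Let $g$ be $\psi$ or the identity. The point $Z_{N+1}$ has law $\cP$ and is
independent of $U_N$, so $\E\int g\circ U_N\,d\cP=\E\,g(a)$. The weights
$p_n:=\mathbb P(N=n)$ satisfy $np_n=mp_{n-1}$, so by the symmetry of $U_n$,
\begin{equation}\label{eq:mecke}
  \E\sum_{i=1}^Ng(U_N(Z_i))
  =\sum_{n\ge1}np_n\,\E\,g(U_n(Z_n))
  =m\sum_{n\ge1}p_{n-1}\,\E\,g(U_n(Z_n))
  =m\,\E\,g(b).
\end{equation}
Hence $\E\,G_N(g\circ U_N)=m\,\E[g(a)-g(b)]$. Step~1 gives
$\psi(a)-\psi(b)\le a-b$, and therefore
\[
  \E\max_uG_N(\psi\circ u)
  =m\,\E[\psi(a)-\psi(b)]
  \le m\,\E[a-b]
  =\E\,G_N(U_N)
  \le\E\max_uG_N(u).\qedhere
\]
\end{proof}

\subsection{Classification Error Bound}\label{sec:upper}

\begin{theorem}[Uniform one-vs-one margin bound]\label{thm:main}
Fix $m\ge1$, $\rho>0$ and $\delta\in(0,1)$. With probability at least
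$1-\delta$, every family $W$ of vectors in $B$ satisfies
\begin{equation}\label{eq:main}
  \cR(h_W)\;\le\;\widehat L_\rho(W)
  +\frac{(k-1)R}{\rho}\sqrt{\frac{k}{2m}}
  +\frac{1+\sqrt{2\log(1/\delta)}}{2\sqrt m}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1 (the loss).}
Let $\psi(t):=\min\{1,\max\{0,t\}\}$, and define
\[
  u_{e,w}:=|s_e|-\frac{\langle w,x_e\rangle}{\rho},\qquad
  f_W:=\psi\Bigl(\sum_e\psi(u_{e,w_e})\Bigr)\in[0,1].
\]
Pairs to which $z$ does not belong contribute $0$ to the sum at $z$. So
$f_W(z)=0$ if all margins of $z$ are at least $\rho$, and $f_W(z)=1$ if
some margin is at most $0$. The latter holds whenever $h_W$ errs at $z$,
since a class that wins all its $k-1$ pairs leaves at most $k-2$ votes for
any other class. Consequently, for every $W$,
\begin{equation}\label{eq:F}
  m\bigl(\cR(h_W)-\widehat L_\rho(W)\bigr)\;\le\;F:=\sup_{W'}G_m(f_{W'}).
\end{equation}

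\emph{Step 2 (removing the loss).}
Apply Proposition~\ref{prop:compare} to the outer $\psi$, split the
supremum over the pairs, and apply it to each inner $\psi$:
\[
  \E\sup_WG_N(f_W)
  \le\sum_e\E\sup_{w\in B}G_N(\psi\circ u_{e,w})
  \le\sum_e\E\sup_{w\in B}G_N(u_{e,w})
  =\frac1\rho\sum_e\E\|G_N(x_e)\|.
\]
The equality uses $\E\,G_N(|s_e|)=0$. The classes involved are bounded and
separable because they are Lipschitz images of compact sets of weights.
Conditioning on $N$ gives
\[
  \E\|G_N(x_e)\|^2
  =\E N\cdot\E\|x_e(Z)-\E x_e(Z)\|^2+\E(N-m)^2\cdot\|\E x_e(Z)\|^2
  =m\,\E\|x_e(Z)\|^2.
\]
Since $\sum_e\|x_e\|^2\le(k-1)R^2$, the Cauchy--Schwarz inequality yields
\[
  \E\sup_WG_N(f_W)
  \le\frac1\rho\sqrt{\binom k2\,m\,(k-1)R^2}
  =\frac{(k-1)R}{\rho}\sqrt{\frac{km}{2}}.
\]

\emph{Step 3 (return to $m$ points).}
As $0\le f_W\le1$, we have $G_m(f_W)\le G_N(f_W)+(N-m)_+$, and
$\E(N-m)_+=\frac12\E|N-m|\le\frac12\sqrt m$. Also, replacing one training
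point changes $F$ by at most $1$. By Lemma~\ref{lem:mcd}, with probability
at least $1-\delta$,
\[
  F\;\le\;\E F+\sqrt{\frac{m\log(1/\delta)}2}
  \;\le\;\frac{(k-1)R}{\rho}\sqrt{\frac{km}{2}}+\frac{\sqrt m}2
  +\sqrt{\frac{m\log(1/\delta)}2}.
\]
Insert this in \eqref{eq:F} and divide by $m$.
\end{proof}

\begin{corollary}[The PLACE error bound]\label{cor:place}
Suppose $\Delta>0$ and put $\rho=\Delta/4$. With probability at least
$1-\delta$, the one-vs-one linear SVM $h$ satisfies
\[
  \cR(h)\;\le\;\widehat\cR_\rho(h)
  +\frac{2\sqrt2\,(k-1)R}{\Delta\sqrt{m_{\min}}}
  +\sqrt{\frac{\log(2/\delta)}{m}},
\]
where the right side is $+\infty$ if $m_{\min}=0$. In particular,
\eqref{eq:source} holds with implied constant $1$ and with no hypothesis on
$m_{\min}$.
\end{corollary}

\begin{proof}
The bound \eqref{eq:main} holds for all $W$ at once, so it holds for the
trained weights, however the regularization was chosen. Bound its three
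terms using, in order, \eqref{eq:emp}, the inequality $m\ge km_{\min}$, and
$\bigl(1+\sqrt{2\log(1/\delta)}\bigr)^2\le2+4\log(1/\delta)\le4\log(2/\delta)$.
\end{proof}

\begin{remark}[Intercepts]
The proof in \citet{Majhi2026} treats scores without an intercept. Our
argument also covers scores $\langle w_e,\Phi(A)\rangle+\beta_e$ with
arbitrary $\beta_e\in\RR$. Clipping $\beta_e$ to $[-R-\rho,R+\rho]$ changes
no vote and no empirical margin loss. The function $u_{e,w}$ gains the term
$-\beta_es_e/\rho$, which adds $(R+\rho)\E|G_N(s_e)|/\rho$ per pair in
Step~2. The same second-moment computation gives \eqref{eq:main} with
$2R+\rho$ in place of $R$. For $\rho=\Delta/4\le R/2$, the constant of
Corollary~\ref{cor:place} becomes $5\sqrt2$, which is still below $8$.
\end{remark}

\begin{remark}[Why the sample size is randomized]
Proposition~\ref{prop:compare} fails with $G_m$ in place of $G_N$. Let
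$v(Z)$ be uniform on $\{0,1\}$, let $\cU=\{v,v+1\}$, and let $\psi$ be the
clipping map above. Then $\E\max_uG_m(u)=0$, whereas
$\E\max_uG_m(\psi\circ u)=\E\max\{G_m(v),0\}>0$.
\end{remark}

\subsection{A Matching Lower Bound on the Constant}\label{sec:lower}

For $k=2$, the middle term of \eqref{eq:main} is $R/(\rho\sqrt m)$. The
standard example of orthonormal features shows that its coefficient cannot
be lowered in a bound of the same generality.

\begin{proposition}[Optimality for two classes]\label{prop:lower}
Let $k=2$, and fix $\delta\in(0,1)$ and constants $C,C'$. Suppose that for
all $m,\ell,\rho$ and every law of labeled features in the unit ball of
$\RR^\ell$, with probability at least $1-\delta$ every $W$ satisfies
\[
  \cR(h_W)\le\widehat L_\rho(W)+\frac{C}{\rho\sqrt m}+\frac{C'}{\sqrt m}.
\]
Then $C\ge1$.
\end{proposition}

\begin{proof}
There is a single pair $e$. Take the label uniform and, independently of
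it, the signed feature $x_e(Z)$ uniform on the standard basis of
$\RR^\ell$. Fix $\theta\in(0,1)$ and put $\rho=\theta/\sqrt m$. Given any
sample, let $w_e$ have entry $\rho$ at each observed coordinate and entry
$-\sqrt{(1-\theta^2)/\ell}$ at the others. Then $\|w_e\|\le1$,
$\widehat L_\rho(W)=0$ and $\cR(h_W)\ge1-m/\ell$. Hence
$1-m/\ell\le C/\theta+C'/\sqrt m$. Let $\ell\to\infty$, then $m\to\infty$,
then $\theta\to1$.
\end{proof}

\paragraph{Limitations.}
\begin{itemize}
\item The proof of Proposition~\ref{prop:compare} needs $\psi$ to be
monotone. The Ledoux--Talagrand inequality covers all Lipschitz maps, a
generality that margin bounds do not require.
\item As in \eqref{eq:source}, the empirical margin loss remains in the
bound. Separation of the class means does not by itself make it small.
\item Proposition~\ref{prop:lower} concerns uniform bounds over general
bounded features. It does not exclude better bounds for the SVM solution or
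for the landmark embedding in particular.
\item The minimax lower bound and the nearest-centroid certificate of
\citet[Theorems~3.2 and~5.1]{Majhi2026} are separate statements, which we
neither use nor reprove.
\end{itemize}

\appendix
\section{Auxiliary result used in the proofs}\label{app:aux}

\begin{lemma}[Bounded differences, \citealp{McDiarmid1989}]\label{lem:mcd}
Let $Z_1,\dots,Z_m$ be independent, and let $F=F(Z_1,\dots,Z_m)$ be a
measurable real function that changes by at most $1$ when any one argument
is changed. Then $\mathbb P(F>\E F+t)\le\exp(-2t^2/m)$ for every $t>0$.
\end{lemma}

\end{document}
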